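# Evaluation complexity of affine-invariant second-order methods for convex unconstrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex objectives whose Hessian is $L$-Lipschitz continuous and whose initial level set has radius $D$, both measured in an inner-product norm that the algorithm does not know. Every affine-invariant method, including Newton's, operates in this setting. We count a search along a line as one query and assume that a bound on $LD^3$ is given. We prove that the dimension-independent complexity of coming within $\epsilon$ of the minimum, with probability $3/4$, is of order exactly $(LD^3/\epsilon)^2$. This is the fourth power of the bound for cubic regularization in a known norm. It is attained by a cubic regularization method that takes its norm from the Hessian at a randomly moving point. Deterministic algorithms are polynomially slower: their complexity exponent lies between $9/4$ and $4$. In particular, in sufficiently high dimension, Newton's method with any affine-invariant line search has worse worst-case complexity than cubic regularization on convex problems, which answers a question of Cartis, Gould and Toint.

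**Keywords:** Newton's method, cubic regularization, affine invariance, convex optimization, randomized algorithms

## 1. Introduction

Newton's method is unaffected by linear changes of variables. Its best-understood globalization, cubic regularization [4,17], gives up this property by penalizing the step in a fixed norm. In return, it satisfies a complexity bound on convex problems that does not depend on the dimension. The purpose of this paper is to determine how much of that bound is owed to knowing the norm.

We write $g$ and $H$ for the gradient and Hessian of $f$, and $|\cdot|$ for the standard Euclidean norm. The symbol $\|\cdot\|$ denotes a norm induced by an arbitrary inner product on $\mathbb R^n$. Given a starting point $x_0$, we assume the following.

**AF.1** $f\in C^2(\mathbb R^n)$ is convex and attains its minimum $f_*$ at some $x_*$.

**AF.2** $|h^T(H(x)-H(y))h|\le L\|x-y\|\,\|h\|^2$ for all $x,y,h\in\mathbb R^n$.

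**AF.3** $\|x-x_*\|\le D$ whenever $f(x)\le f(x_0)$.

We set $\Delta_k=f(x_k)-f_*$, and seek a point $x$ with

$$f(x)-f_*\le\epsilon. \tag{1}$$

When the norm is known, cubic regularization achieves (1) in $\mathcal O((LD^3/\epsilon)^{1/2})$ iterations [17]. Cartis, Gould and Toint [5] proved the same order in $\epsilon$ for an adaptive method with inexact steps, and asked whether Newton's method always has better worst-case complexity on convex problems. The optimal exponent in a known norm is $2/7$ [1,3,13], and randomization gains at most logarithmic factors there [9].

Existing guarantees for affine-invariant methods rest on different hypotheses. These include self-concordance [8,16], its semi-strong form [10], multiplicative stability of the Hessian [12], and a bounded feasible set that supplies the geometry [7]. None of them follows from AF.1–AF.3. Newton's method with a line search can even fail on strictly convex objectives [11]. We know of no earlier dimension-independent bound under AF.1–AF.3 for any affine-invariant method.

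A bound for such a method in the standard norm holds automatically in every inner-product norm, by a change of variables. We therefore let $\mathcal F(\Lambda)$ be the class of problems $(f,x_0)$, in all dimensions, that satisfy AF.1–AF.3 with $LD^3\le\Lambda$ for *some* inner-product norm. An algorithm is given $x_0$, $\Lambda$ and $\epsilon$, but not the norm. A *query* names a line in $\mathbb R^n$, and the reply consists of $f$, $g$ and $H$ at all its points. An evaluation and an exact line search thus cost one query each.

Let $N_{\rm det}$ be the least number of queries with which a deterministic algorithm can guarantee (1) on $\mathcal F(\Lambda)$. Define $N_{\rm ran}$ likewise for randomized algorithms that succeed with probability at least $3/4$. We prove that, for absolute constants $c,C>0$ and all $\Lambda/\epsilon\ge C$,

$$c\Big(\frac\Lambda\epsilon\Big)^{2}\le N_{\rm ran}\le C\Big(\frac\Lambda\epsilon\Big)^{2}
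\qquad\text{and}\qquad
c\Big(\frac\Lambda\epsilon\Big)^{9/4}\le N_{\rm det}\le C\Big(\frac\Lambda\epsilon\Big)^{4}. \tag{2}$$

Dimension-independent bounds therefore exist, but ignorance of the norm raises the optimal exponent from $2/7$ to $2$, and only randomized methods attain it.

The upper bounds use the model

$$m_k(s)=f(x_k)+g(x_k)^Ts+\tfrac12s^TH(x_k)s+\tfrac13\sigma\,(s^TM_ks)^{3/2}. \tag{3}$$

Regularization in an energy norm, in particular with $M_k=H(x_k)$, appears in [2,10,18]. We instead take $M_k$ from auxiliary points, called *probes*. Given a finite list $\mathcal Y_k$ of active probes, put

$$M_k=\operatorname*{avg}_{y\in\mathcal Y_k}H(y),\qquad
\psi_k(v)=\operatorname*{avg}_{y\in\mathcal Y_k}\Big[\frac{f(y+v)+f(y-v)}2-f(y)\Big]. \tag{4}$$

After a rejected step, the weight $\sigma$ stays fixed and the probes move.

**ALGORITHM 1.1 (Cubic regularization with probes, CRP)** *Given $x_0$ and $\sigma>0$, place all probes at $x_0$. Let $x_1=x_0-H(x_0)^{-1}g(x_0)$ if this point exists and lowers $f$, and let $x_1=x_0$ otherwise. For $k=1,2,\dots$:*

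1. *If $H(x_k)+M_k$ is singular, take a nonzero $s_k$ in its null space and go to Step 3. Otherwise let $s_k$ minimize $m_k$.*
2. *If $f(x_k+s_k)\le m_k(s_k)$, set $x_{k+1}=x_k+s_k$, keep the probes and skip Step 3* [*successful iteration*].
3. *Set $x_{k+1}=x_k$, find $v_k=2^js_k$ with $j\in\mathbb Z$ such that*
$$\psi_k(v_k)\le\sigma^{-2}<\psi_k(2v_k), \tag{5}$$
*and move the probes along $v_k$* [*unsuccessful iteration*].

The randomized variant $\mathrm{CRP}_{\rm(R)}$ has a single probe $y$, which Step 3 replaces by $y+v_k$ or $y-v_k$ with equal probability.

A step fails only if $M_k$ has little curvature along it. The probe can then move a definite distance, in the unknown norm, at a much smaller average cost in $f$. A random walk with such steps cannot stay in a bounded level set for long. Related arguments, going back to Kurzweil [14], show that certain Banach spaces carry no very smooth bump function; see [6, Chapter V].

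Section 2 analyses $\mathrm{CRP}_{\rm(R)}$, and Section 3 a deterministic variant. Section 4 proves the lower bounds, with one construction deferred to the appendix. Section 5 concludes.

## 2. The complexity of the randomized CRP method

In Sections 2 and 3 we fix a problem in $\mathcal F(\Lambda)$ with $\Delta_0>0$. By rescaling the norm and enlarging $D$, we may assume that $L=1$ and $D^3=\Lambda$. Choose $0<\delta\le\min(\Delta_0,\Lambda)$ and define

$$r=\frac{2^{17}\Lambda}{\delta},\qquad \sigma=\frac12\sqrt{\frac{r^3}{\Lambda}},\qquad J=\lceil2^{14}r^2\rceil. \tag{6}$$

The length $t=D/r$ is used only in the analysis. It satisfies

$$\sigma^{-2}=4t^3\qquad\text{and}\qquad J\sigma^{-2}\le\delta\le\Delta_0. \tag{7}$$

### 2.1 *Basic properties of the iteration*

AF.2 gives the usual estimate

$$\big|f(x+s)-f(x)-g(x)^Ts-\tfrac12s^TH(x)s\big|\le\tfrac16\|s\|^3. \tag{8}$$

Convexity on the segment from $x_*$ to $x$, together with AF.3, gives

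$$\|x-x_*\|\le D\max\Big(1,\frac{f(x)-f_*}{\Delta_0}\Big). \tag{9}$$

If $H(x_k)+M_k$ is nonsingular, then $m_k$ is strictly convex and coercive, so Step 1 is well defined. In Step 3 we have $s_k\ne0$. The function $\alpha\mapsto\psi_k(\alpha s_k)$ is then convex, even and zero at the origin, and it is unbounded by (9). Hence (5) determines $j$ uniquely. Since $m_k(s_k)\le m_k(0)$ on successful iterations, the values $f(x_k)$ never increase.

The initial Newton step removes any dependence on a large $\Delta_0$.

**LEMMA 2.1** *We have $\Delta_1\le\frac32\Lambda$.*

*Proof* We may assume that $\Delta_0>\Lambda$. If $\|h\|=1$, then AF.3 and continuity give $f(x_*+Dh)\ge f(x_0)$. By (8), $h^TH(x_*)h\ge\frac53D$, and so $h^TH(x_0)h\ge\frac23D$. The Newton point $\hat x$ therefore exists, and

$$H(x_0)(\hat x-x_*)=H(x_0)(x_0-x_*)-g(x_0).$$

The right-hand side has dual norm at most $D^2/2$. Thus $\|\hat x-x_*\|\le D$ and $\|\hat x-x_0\|\le2D$. Since $\hat x$ minimizes the quadratic Taylor polynomial $q$ of $f$ at $x_0$, (8) yields

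$$f(\hat x)\le q(\hat x)+\tfrac86\Lambda\le q(x_*)+\tfrac86\Lambda\le f_*+\tfrac96\Lambda. \qquad\blacksquare$$

The algorithm cannot measure $v_k$, but the next lemma shows that $v_k$ is never short.

**LEMMA 2.2** *On every unsuccessful iteration, $\|v_k\|>t$.*

*Proof* We first show that $s_k^TM_ks_k\le t\|s_k\|^2$. If $H(x_k)+M_k$ is singular, the left-hand side is zero. Otherwise, the failure of Step 2 and (8) give $\frac13\sigma(s_k^TM_ks_k)^{3/2}<\frac16\|s_k\|^3$, and $(2\sigma)^{-2/3}=t$.

The same inequality holds for the multiple $v_k$. If $\|v_k\|\le t$, then (8) gives

$$\psi_k(2v_k)\le2v_k^TM_kv_k+\tfrac43\|v_k\|^3\le\tfrac{10}3t^3<\sigma^{-2},$$

which contradicts (5). ■

### 2.2 *Bounding the successful and unsuccessful iteration counts*

Successful iterations are counted by the argument of [17].

**LEMMA 2.3** *Suppose that every active probe satisfies $\|y-x_*\|\le16D$ at every iteration. Then, for any $\epsilon>0$, (1) holds after at most*

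$$\big\lceil21\,r^{3/4}\sqrt{\Lambda/\epsilon}\,\big\rceil \tag{10}$$

*successful iterations.*

*Proof* Let $e=x_*-x_k$ with $k\ge1$, so that $\|e\|\le D$. By AF.2, (8) and Lemma 2.1,

$$e^TM_ke\le e^TH(x_*)e+16\Lambda\le2\Delta_k+\tfrac13\Lambda+16\Lambda\le20\Lambda.$$

If iteration $k$ is successful, then $f(x_{k+1})\le m_k(\alpha e)$ for all $\alpha\in[0,1]$. Convexity and (8) now give

$$\Delta_{k+1}\le(1-\alpha)\Delta_k+A\alpha^3,\qquad A=\tfrac16\Lambda+\tfrac13\sigma(20\Lambda)^{3/2}\le16r^{3/2}\Lambda.$$

Let $d_j$ be the optimality gap after $j$ successful iterations. The choice $\alpha=3/(j+3)$ gives

$$(j+1)(j+2)(j+3)\,d_{j+1}\le j(j+1)(j+2)\,d_j+27A.$$

Summing, we obtain $d_j\le27A/j^2\le432\,r^{3/2}\Lambda/j^2$, which proves (10). ■

We can now state the main upper bound.

**THEOREM 2.4** *Apply $\mathrm{CRP}_{\rm(R)}$ to a problem in $\mathcal F(\Lambda)$, with the parameters (6) for some $0<\delta\le\min(\Delta_0,\Lambda)$. With probability at least $3/4$, the entire run has fewer than $J$ unsuccessful iterations and, for every $\epsilon>0$, reaches (1) within*

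$$\mathcal O\bigg(\Big(\frac\Lambda\delta\Big)^2+\Big(\frac\Lambda\delta\Big)^{3/4}\Big(\frac\Lambda\epsilon\Big)^{1/2}\bigg) \tag{11}$$

*iterations and queries. The implied constant is absolute.*

*Proof* Let $y^{(j)}$ be the probe after $j$ moves, and let $v^{(j)}$ be the vector used in the next move. If there is no further move, set $v^{(j)}=0$. The vector $v^{(j)}$ is determined by the first $j$ random signs, and $y^{(j+1)}=y^{(j)}\pm v^{(j)}$ with a fresh sign. By (5), the sequence

$$f(y^{(j)})-f_*+(J-j)\sigma^{-2},\qquad 0\le j\le J,$$

is a nonnegative supermartingale. Its initial value is at most $2\Delta_0$, by (7). The maximal inequality shows that, with probability at least $7/8$,

$$f(y^{(j)})-f_*\le16\Delta_0\qquad\text{for all }j\le J. \tag{12}$$

Let $T$ be the first $j$ for which $f(y^{(j)})-f_*>16\Delta_0$, or $v^{(j)}=0$, or $j=J$. For $j<T$, (5) and (7) imply that

$$f(y^{(j)}\pm v^{(j)})-f_*\le2(16\Delta_0+\sigma^{-2})\le34\Delta_0.$$

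Hence $\|y^{(T)}-x_*\|\le34D$, by (9). For $j<T$, the parallelogram law and Lemma 2.2 show that the conditional expectation of $\|y^{(j+1)}-x_*\|^2-\|y^{(j)}-x_*\|^2$ is $\|v^{(j)}\|^2>t^2$. Therefore $t^2\,\mathbb E[T]\le34^2D^2$, and

$$\mathbb P(T=J)\le34^2r^2/J<1/8.$$

With probability at least $3/4$, both (12) and $T<J$ hold. On this event $v^{(T)}=0$, so there are exactly $T$ unsuccessful iterations. By (9) the probe stays within $16D$ of $x_*$, so Lemma 2.3 applies. Each iteration needs at most two queries, one through the trial point and one through the probe. ■

### 2.3 *Remarks on the randomized bound*

If $\epsilon\le\Lambda$, the choice $\delta=\epsilon$ is valid unless $x_0$ already satisfies (1). It gives the upper bound on $N_{\rm ran}$ in (2). If instead $\delta$ is held fixed, then (11) is a start-up cost plus a term of order $\epsilon^{-1/2}$, the order obtained in [5,17].

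When the Hessians are positive definite, the singular case in Step 1 never occurs. Every remaining operation commutes with affine changes of variables, so the method is affine invariant.

Each iteration needs at most one new gradient and one new Hessian. The search (5) uses function values only, and doubling followed by bisection finds $j$ with $\mathcal O(\log(2+|j|))$ of them. We have no bound on $|j|$ in terms of $\Lambda$ and $\epsilon$, which is why a line search is charged as one query.

## 3. The complexity of a deterministic CRP variant

The random sign served to cancel the cross term in $\|y\pm v-x_*\|^2$. With enough probes, linear algebra cancels this term for all inner products at once.

**ALGORITHM 3.1 ($\mathrm{CRP}_{\rm(D)}$)** *Run Algorithm 1.1 with $4J$ probes, of which the $2J$ with the lowest objective values are active. In Step 3, label the active probes $y^1,\dots,y^{2J}$ and choose a vertex $c$ of the polytope*

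$$\Big\{c\in[-1,1]^{2J}:\ \sum_ac_a=0,\ \ \sum_ac_ay^a=0\Big\}. \tag{13}$$

*Replace each $y^a$ by $y^a+\xi c_av_k$, where $\xi\in\{-1,1\}$ minimizes $\sum_af(y^a+\xi c_av_k)$.*

If ties are broken by index and the vertex is chosen lexicographically, this variant is also affine invariant on problems with positive definite Hessians.

**THEOREM 3.2** *Under the assumptions of Theorem 2.4, $\mathrm{CRP}_{\rm(D)}$ has fewer than $J$ unsuccessful iterations. For every $\epsilon>0$, it reaches (1) within*

$$\mathcal O\bigg(\Big(\frac\Lambda\delta\Big)^4+\Big(\frac\Lambda\delta\Big)^{3/4}\Big(\frac\Lambda\epsilon\Big)^{1/2}\bigg) \tag{14}$$

*queries.*

*Proof* Since $|c_a|\le1$, convexity, the choice of $\xi$ and (5) show that a move raises the sum of the probes' objective values by at most $2J\sigma^{-2}$. During the first $J$ moves, the average of $f-f_*$ over all probes is therefore at most $2\Delta_0$, by (7). Each active probe then has $f-f_*\le4\Delta_0$, and lies within $4D$ of $x_*$.

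Consider one of these moves. For some active probe $y$, the bracket in (4) at $v=v_k$ is at most $\sigma^{-2}$. Thus $f(y\pm v_k)-f_*\le10\Delta_0$, and (9) gives $\|v_k\|\le10D$. All probes consequently remain within $14D$ of $x_*$.

Before the move, the probes lie in an affine subspace of dimension at most $J-1$. The equations in (13) thus have rank at most $J$, so at least $J$ entries of the vertex $c$ equal $\pm1$. These equations also cancel the cross terms in

$$\sum_a\|y^a+\xi c_av_k-x_*\|^2-\sum_a\|y^a-x_*\|^2=\|v_k\|^2\sum_ac_a^2>Jt^2,$$

where we used Lemma 2.2. If $J$ moves took place, we would have $J^2t^2<4J(14D)^2$, that is, $J<784r^2$. This contradicts (6).

Lemma 2.3 now applies. An unsuccessful iteration costs at most $2J+1$ queries and a successful one costs one, which gives (14). ■

Taking $\delta=\epsilon$ proves the upper bound on $N_{\rm det}$ in (2).

## 4. On the optimality of the complexity bounds

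The bounds in this section hold for all algorithms in the query model of Section 1, whether or not they are affine invariant. The letter $C$ denotes absolute constants whose value may change.

### 4.1 *Two auxiliary results*

Let $n=2N+1$ and $x_0=0$, and let $u(x)$ be the first coordinate of $x$. Both of our examples have the form

$$f(x)=F(z(x))+(u(x)-1)^2+\tfrac1{100}|x|^2, \tag{15}$$

where $z=(z_1,\dots,z_N)$, with $z_k\in\mathbb R^2$, depends linearly on $x$.

**LEMMA 4.1** *Let $F\in C^2(\mathbb R^{2N})$ be convex with $F\ge F(0)=1$. Suppose that, in some inner-product norm, the Hessian of $F$ is $L_F$-Lipschitz continuous and $\|z\|\le C$ whenever $F(z)\le2$. Suppose also that $x\mapsto(u(x),z(x))$ is invertible, and that the preimage $\bar x$ of $(1,0)$ satisfies $|\bar x|\le2$.*

*Then (15) has positive definite Hessians, belongs to $\mathcal F(CL_F)$ and has $\Delta_0\le1$. Moreover,*

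$$f(x)-f_*\le\tfrac12\quad\Longrightarrow\quad F(z(x))\le2\ \text{ and }\ u(x)>\tfrac14. \tag{16}$$

*Proof* Use the norm $(u(x)^2+\|z(x)\|^2)^{1/2}$. The quadratic terms in (15) do not affect AF.2. Since $f(0)=2$, the initial level set lies in $\{F\le2,\ |u-1|\le1\}$, which has diameter at most $C$. Finally, $1\le f_*\le f(\bar x)\le1.04$, while $f(x)\ge25/16$ if $F(z(x))>2$ or $u(x)\le1/4$. ■

Multiplying $f$ by $2\epsilon$ turns the accuracy $1/2$ into $\epsilon$ and the class into $\mathcal F(C\epsilon L_F)$. Larger dimensions are covered by first adding $|x'|^2$ in extra variables $x'$. We treat the output of an algorithm that makes fewer than $N$ queries as a point of its $N$th query line.

Query lines are unbounded, so coordinates must stay hidden even at distant points. For this we use gauges that depend locally on only some of their arguments, a familiar device in smooth renorming [6].

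**LEMMA 4.2** *Let $\Gamma\in C^3(\mathbb R^d)$ be convex and nonnegative with $\Gamma(0)=0$. Consider the convex function $S(w)=\inf\{s>0:\Gamma(w/s)\le1\}$, and a point $w$ with $S(w)>0$. Then $S(w)$ is the only positive root of $\Gamma(w/s)=1$, the point $p=w/S(w)$ satisfies $\rho:=\Gamma^{(1)}(p)[p]\ge1$, and $S$ is $C^3$ near $w$.*

*Suppose further that, in some norm, $p$ has norm at most $2$ and the derivatives $\Gamma^{(j)}(p)$ have norm at most $C\nu^{j-1}\rho$ for $j=1,2,3$, where $\nu\ge1$. Then $S^{(j)}(w)$ has norm at most $C(\nu/S(w))^{j-1}$ for $j=1,2,3$.*

*Proof* The first statements follow from convexity, $\Gamma(0)=0$ and the implicit function theorem. Let primes denote derivatives along a line with direction $v$. Differentiating $w=Sp$ and $\Gamma(p)=1$ gives

$$\rho S'=\Gamma^{(1)}[v],\qquad Sp'=v-S'p,\qquad \rho S''=S\,\Gamma^{(2)}[p',p'],$$

$$\rho S'''=S\,\Gamma^{(3)}[p',p',p']-3S'\,\Gamma^{(2)}[p',p']-3S''\,\Gamma^{(2)}[p',p].$$

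For a unit vector $v$, these identities bound $S'$, $p'$, $S''$ and $S'''$ in turn by $C$, $C/S$, $C\nu/S$ and $C\nu^2/S^2$. Polarization completes the proof. ■

We also fix a smooth convex function $\theta_1$ with $\theta_1(e)=0$ for $e\le1/2$ and $\theta_1(e)=e-1$ for $e\ge3/2$. Put $\theta_\tau(e)=\tau^2\theta_1(e/\tau^2)$, so that

$$\max(0,e-\tau^2)\le\theta_\tau(e)\le e\qquad\text{for }e\ge0. \tag{17}$$

### 4.2 *A matching lower bound for randomized algorithms*

**THEOREM 4.3** *There is an absolute constant $c>0$ with the following property. Let $1\le N\le c(\Lambda/\epsilon)^2$ and $n\ge2N+1$. For any randomized algorithm making fewer than $N$ queries, there is a problem in $\mathcal F(\Lambda)$ on $\mathbb R^n$, with positive definite Hessians and $\Delta_0\le2\epsilon$, on which it achieves (1) with probability at most $1/4$.*

*Proof* Let $\tau^2=1/N$ and $\Gamma(a,z)=a^2+\sum_k\theta_\tau(|z_k|^2)$, and put $F(z)=S(1,z)$. Then $F$ is convex and $F\ge F(0)=1$. By (17), $\Gamma(p)=1$ implies $|p|^2\le2$, and so

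$$|z|\le\sqrt2\,F(z). \tag{18}$$

At such points $p$, the first two derivatives of $\Gamma$ are bounded by $C$ and the third by $C/\tau$. Lemma 4.2 with $\nu=N^{1/4}$ gives $L_F\le C\sqrt N$ in the norm $|\cdot|$.

Let $\Xi$ be the $2N\times n$ matrix $[\,0\ \ I\,]$ with each entry perturbed independently and uniformly in $[-\frac1{4n},\frac1{4n}]$. Denote its $k$th pair of rows by $\Xi_k$, and set

$$z_k(x)=T^{N+1-k}\,\Xi_kx$$

for a large number $T$. The map $x\mapsto(u(x),\Xi x)$ is within $1/4$ of the identity in operator norm, so Lemma 4.1 applies to every realization.

Let $Q$ be a fixed two-dimensional subspace. In an orthonormal basis of $Q$, the restriction of $\Xi_j$ is a bounded random $2\times2$ matrix whose density is bounded independently of $Q$. We may therefore choose $T\ge128N$ so large that, for every $j$ and $Q$,

$$|\Xi_jx|\ge T^{-1/2}|x|\quad\text{for all }x\in Q \tag{19}$$

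fails with probability at most $1/(4N)$.

Let $f_j$ be the function (15) with $z_{j+1},\dots,z_N$ replaced by zero. Fix the algorithm's random choices, and answer its $j$th query using $f_j$. The $j$th line then lies in a two-dimensional subspace $Q_j$ that depends only on $\Xi_1,\dots,\Xi_{j-1}$. With probability at least $3/4$, (19) thus holds with $Q=Q_j$ for all $j\le N$. Assume this event.

For $x\in Q_j$ and $k>j$, we have $|z_k|\le2T^{-1/2}|z_j|$. By (18),

$$|z_k|^2/F(z)^2\le8/T<\tau^2/2.$$

The terms with $k>j$ therefore vanish, near $x$, from the equation that defines $F$. Hence $f=f_j$ in a neighbourhood of $Q_j$, and the simulated run is the true run on $f$.

If $x\in Q_j$ and $F(z(x))\le2$, then (18) and (19) give $|u(x)|\le|x|\le T^{-1/2}|z_j|\le1/4$. By (16), no point of a query line has accuracy $1/2$. Averaging over the algorithm's random choices, we find one matrix $\Xi$ for which it fails with probability at least $3/4$. It remains to multiply $f$ by $2\epsilon$. ■

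### 4.3 *A larger lower bound for deterministic algorithms*

In the last example, $F$ ignores each small $z_k$ separately, wherever the query is made. These flat zones together have size $\tau\sqrt N$, which limits the construction to $N$ of order $\tau^{-2}$. Against a deterministic algorithm, most flat zones are needed only near the queries actually made. The level set then becomes long in only a few directions, and the norm can be chosen afterwards to shorten them.

Let $Z_j=\{z:z_k=0\text{ for }k>j\}$, and let $\pi_j$ be the coordinate projection onto $Z_j$. The following lemma is proved in the appendix.

**LEMMA 4.4** *Let $m\ge2$ be an integer and $N=m^9$. To every sequence of subspaces $P_j\subseteq Z_j$ of dimension at most two, $j=1,\dots,N$, one can assign a convex $F\in C^2(\mathbb R^{2N})$ and an inner-product norm such that:*

*(i) the restriction of $F$ to $Z_j$ depends only on $P_1,\dots,P_{j-1}$;*

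*(ii) $F$ and $F\circ\pi_j$ have the same value, gradient and Hessian at every point of $P_j$;*

*(iii) $F\ge F(0)=1$, and $F(z)\le2$ implies $\|z\|\le C$ and $\max_k|z_k|\le1$;*

*(iv) the Hessian of $F$ is $Cm^4$-Lipschitz continuous in this norm.*

**THEOREM 4.5** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$ be an integer with $m^4\le c\Lambda/\epsilon$, let $N=m^9$, and let $n\ge2N+1$. Any deterministic algorithm making fewer than $N$ queries fails to achieve (1) on some problem in $\mathcal F(\Lambda)$ on $\mathbb R^n$ with positive definite Hessians and $\Delta_0\le2\epsilon$.*

*Proof* We use a resisting oracle [15]. During the run we construct vectors $v_1,\dots,v_{2N}$ and linear forms $\lambda_1,\dots,\lambda_{2N}$ such that

$$\lambda_a(v_a)=1,\qquad \lambda_a(v_b)=0\ \ (a\ne b),\qquad |v_a|\le\frac1{8N}.$$

We also maintain a point $\bar x$, annihilated by the forms constructed so far, with $u(\bar x)=1$ and $|\bar x|<2$. Initially $\bar x$ is the first coordinate vector.

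Suppose that $a<2N$ pairs have been constructed and that a vector $p$ is given. The common kernel $K$ of the forms is a complement of $\operatorname{span}(v_1,\dots,v_a)$, and has dimension at least two. Choose a short nonzero $v_{a+1}\in K$ such that $p\in\operatorname{span}(v_1,\dots,v_{a+1})$. Perturb $\bar x$ within $K\cap\{u=1\}$, if necessary, so that it is not a multiple of $v_{a+1}$. Then choose $\lambda_{a+1}$ equal to $1$ at $v_{a+1}$ and to $0$ at $v_1,\dots,v_a,\bar x$.

On receiving the $j$th line, apply this step to one of its points and to its direction, and set $z_j=(\lambda_{2j-1},\lambda_{2j})$. All later forms will vanish on the line. The image $P_j\subseteq Z_j$ of its linear span is therefore already known. Answer the query using (15) with $F\circ\pi_j$ in place of $F$. This is possible by Lemma 4.4(i), and by (ii) the answers agree with the final function $f$.

At the end, $v_1,\dots,v_{2N},\bar x$ form a basis, so Lemma 4.1 applies with $L_F=Cm^4$. Every point $x$ of a query line equals $\sum_a\lambda_a(x)v_a$. If $F(z(x))\le2$, then (iii) gives $|u(x)|\le2N/(8N)=1/4$. We conclude by (16) and scaling. ■

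Theorems 4.3 and 4.5 give the lower bounds in (2).

### 4.4 *Consequences for Newton's method and for the assumptions*

**COROLLARY 4.6** *For algorithms that are affine invariant on problems with positive definite Hessians, Theorems 4.3 and 4.5 hold with AF.2 and AF.3 satisfied in the standard Euclidean norm.*

*Proof* Write the norm of the hard problem as $\|x\|=|Ax|$. The function $f\circ A^{-1}$ satisfies AF.2 and AF.3 in the norm $|\cdot|$ with the same constants. The objective value of the algorithm's output has the same distribution on both problems. ■

Three remarks follow.

- An iteration of Newton's method with an affine-invariant line search, such as the exact or Armijo search, costs one query. With a deterministic search, the method thus needs $\Omega((LD^3/\epsilon)^{9/4})$ iterations in the worst case, against $\mathcal O((LD^3/\epsilon)^{1/2})$ for cubic regularization. This answers the question in [5] in the negative, by examples whose dimension grows with $LD^3/\epsilon$.

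- The hard problems have $\epsilon<\Delta_0\le2\epsilon$. The start-up term in (11) is therefore needed even when $\delta$ is comparable to $\Delta_0$.

- AF.3 cannot be replaced by a bound on the distance to a minimizer, although such a bound suffices in a known norm [13]. In the proof of Theorem 4.3, omit the last term of (15) and use the norm $(u^2+N^{1/3}|z|^2)^{1/2}$. Then $L\le C$, and $\bar x$ is a minimizer at distance $1$ from $x_0$. Accuracy $1/2$ still requires $N$ queries, where $N$ is arbitrary.

## 5. Conclusions

For convex objectives with Lipschitz continuous Hessian and a bounded initial level set, we have shown that second-order methods can achieve dimension-independent complexity without knowing the underlying inner product. When a line search counts as one query, the optimal randomized complexity is of order $(LD^3/\epsilon)^2$. It is attained by cubic regularization with a single randomly moving probe. No deterministic method attains this order, in contrast with the known-norm setting, where randomization does not change the exponent.

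We have not determined the deterministic exponent, which lies in $[9/4,4]$. The optimal joint dependence on $\Delta_0$ and $\epsilon$ when $\epsilon\ll\Delta_0$ also remains open.

## Appendix

*Proof of Lemma 4.4* Split $\{1,\dots,N\}$ into $m$ consecutive *windows* $W_1,\dots,W_m$ of length $m^8$. Split each window into consecutive *blocks* of length $m$. For an index set $B$, write $z_B=(z_k)_{k\in B}$. Let $\gamma\in(0,1/64]$ be an absolute constant, to be fixed in Step 3, and put

$$\tau^2=\gamma m^{-8},\qquad\theta=\theta_\tau.$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$.

**Step 1: the function.** We define quadratic forms $E_1=0,E_2,\dots,E_{m+1}$ recursively. The form $E_i$ will depend only on the variables of $W_1,\dots,W_{i-1}$, will be positive definite in those variables, and will satisfy $E_i(z)\le\frac12|z|^2$.

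Let $k$ belong to a block $B\subset W_i$. Truncate the subspaces $P_j$, for $j\in B$ and $j<k$, to the variables of $E_i$, and let $U_k$ be the sum of the truncated subspaces. Let $R_k(z)$ be the value of $E_i$ at the $E_i$-orthogonal projection of the truncation of $z$ onto $U_k$. Then $R_k$ is a quadratic form with

$$0\le R_k\le E_i,\qquad\operatorname{rank}R_k\le2m,\qquad R_k=E_i\ \text{ on }P_j\ \ (j\in B,\ j<k). \tag{A1}$$

Set

$$E_{i+1}(z)=E_i(z)-16\tau^2\sum_{k\in W_i}R_k(z)+\tfrac12|z_{W_i}|^2. \tag{A2}$$

The subtracted term is at most $16\gamma E_i\le E_i/4$, so $E_{i+1}$ has the required properties.

For $k\in W_i$, define

$$\omega_k=\chi(E_i)\big(1-\chi(4R_k)\big),\qquad
\vartheta_k=\omega_k^2|z_k|^2+(1-\omega_k^2)\,\theta(|z_k|^2).$$

Thus $0\le\vartheta_k\le|z_k|^2$, and $\vartheta_k$ ignores small values of $z_k$ wherever $\omega_k=0$. For each block and each window, put

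$$e_B=\sum_{k\in B}\vartheta_k,\qquad\Phi_i=E_i+\sum_{B\subset W_i}\theta(e_B).$$

We combine the $\Phi_i$ by a smooth maximum. Let $S$ be the gauge of Lemma 4.2 for

$$\Gamma(p)=\sum_{i=0}^m\big(1+m(p_i-1)\big)_+^5,$$

where $(\cdot)_+$ is the positive part. This gauge is nondecreasing in each argument, and $S(w)\ge\max_iw_i$. Put $w_0=1$ and $w_i=\exp(-3i/m)\Phi_i$, and define

$$F(z)=S(w(z))+m^4\sum_{k=1}^N|z_k|^3. \tag{A3}$$

Then $F\in C^2$ and $F\ge F(0)=1$.

**Step 2: properties (i) and (ii).** Applying (17) to each index and each block gives

$$\Phi_i\ge E_i+|z_{W_i}|^2-\tau^2\sum_{k\in W_i}(1-\omega_k^2)-\frac\gamma m\ \ge\ E_i+|z_{W_i}|^2-2\gamma. \tag{A4}$$

Where $E_i\ge1/2$, we have $1-\omega_k^2\le16R_k$, because $\omega_k=1$ if $R_k\le1/16$. There, (A2) and (A4) give $E_{i+1}\le\Phi_i+\gamma/m$. Where $E_i<1/2$, they give

$$E_{i+1}\le\tfrac12E_i+\tfrac12\Phi_i+\gamma\le\max(1,\Phi_i).$$

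In both cases,

$$E_{i+1}\le(1+1/m)\max(1,\Phi_i). \tag{A5}$$

Let $j\in B\subset W_i$ and $z\in Z_j$. For $l>i$ we have $\Phi_l(z)=E_l(z)\le E_{i+1}(z)$, and hence

$$w_l\le\exp(-2/m)\max(w_0,w_i)<(1-1/m)\,S(w).$$

In a neighbourhood of $z$, the terms with $l>i$ thus vanish from the equation $\Gamma(w/S)=1$. So $S$ is determined there by $\Phi_1,\dots,\Phi_i$. On $Z_j$, these functions involve only $E_1,\dots,E_i$ and the $\vartheta_k$ with $k\le j$, all of which are determined by $P_1,\dots,P_{j-1}$. This proves (i).

Now let $z\in P_j$, and let $k\in B$ with $k>j$. By (A1), either $E_i(z)<1/4$ or $R_k(z)>1/8$. Hence $\omega_k$, and with it $\vartheta_k$, vanishes near $z$. For each later block $B'\subset W_i$, the function $\theta(e_{B'})$ also vanishes near $z$, since $e_{B'}\le|z_{B'}|^2$. Therefore $S(w(\cdot))$ is independent of $z_{j+1},\dots,z_N$ near $z$. The terms $|z_k|^3$ with $k>j$ have zero value, gradient and Hessian at $z$, and (ii) follows.

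**Step 3: convexity and derivatives of $\Phi_i$.** Let primes denote derivatives along an arbitrary line with direction $h$, and put $a=E_i(h)^{1/2}\le|h|$.

For a positive semidefinite form $q$, the $j$th derivative of $\chi(q)$ along the line is at most $Cq(h)^{j/2}$ in modulus, since $\chi$ is constant beyond $1/2$. The function $b_k=|z_k|^2-\theta(|z_k|^2)$ is $\tau^2$ times a fixed smooth function of $z_k/\tau$ that is constant outside a ball. Using (A1), we obtain

$$|\omega_k^{(j)}|\le Ca^j,\qquad|b_k^{(j)}|\le C\tau^{2-j}|h_k|^j,\qquad0\le j\le3. \tag{A6}$$

Since $\vartheta_k=\theta(|z_k|^2)+\omega_k^2b_k$ and $\theta(|z_k|^2)$ is convex,

$$\begin{aligned}
\vartheta_k''&=(1-\omega_k^2)\big(\theta(|z_k|^2)\big)''+2\omega_k^2|h_k|^2+4\omega_k\omega_k'b_k'+(\omega_k^2)''b_k\\
&\ge2\omega_k^2|h_k|^2-C\omega_k|h_k|\,\tau a-C\tau^2a^2\ \ge\ -C\tau^2a^2.
\end{aligned}$$

The function $\theta$ is convex with slope in $[0,1]$. Hence $\Phi_i''\ge(2-C\gamma)a^2$, where $C$ does not depend on $\gamma$. We fix $\gamma$ so that $C\gamma\le2$. Each $\Phi_i$ is then convex, and so is $F$.

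Next put $d_k=|h_k|+\tau a$ and $d_B^2=\sum_{k\in B}d_k^2$. From $\vartheta_k=|z_k|^2-(1-\omega_k^2)b_k$ and (A6), we get

$$|e_B''|\le Cd_B^2,\qquad|e_B'''|\le Cd_B^3/\tau.$$

A nonnegative function $\phi$ on $\mathbb R$ with $|\phi''|\le A$ satisfies $(\phi')^2\le2A\phi$ (Glaeser's inequality). The second and third derivatives of $\theta$ are bounded by $C\tau^{-2}$ and $C\tau^{-4}$, and they vanish at $e_B$ unless $e_B\le\frac32\tau^2$. In that range, Glaeser's inequality gives $|e_B'|\le C\tau d_B$. The chain rule therefore yields

$$|(\theta(e_B))''|\le Cd_B^2,\qquad|(\theta(e_B))'''|\le Cd_B^3/\tau.$$

We have $d_B\le|h_B|+\sqrt m\,\tau|h|$, and a window contains $m^7$ blocks. Summing over these blocks, and applying Glaeser's inequality to $\Phi_i$, we find

$$|\Phi_i''|\le C|h|^2,\qquad|\Phi_i'|\le C\sqrt{\Phi_i}\,|h|,\qquad
|\Phi_i'''|\le Cm^4\sum_B|h_B|^3+C\sqrt m\,|h|^3. \tag{A7}$$

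**Step 4: the norm and property (iii).** By (A2), $E_{m+1}(z)=\frac12|z|^2-R(z)$, where $R=16\tau^2\sum_{k=1}^NR_k$. Each $R_k$ has trace at most $m$, by (A1). So $R$ has trace at most $16\gamma m^2\le m^2/4$.

Let $V$ be spanned by the eigenvectors of $R$ whose eigenvalues exceed $1/4$. Since $E_{m+1}$ is positive definite,

$$\dim V\le m^2,\qquad E_{m+1}(z)\ge\tfrac14\operatorname{dist}(z,V)^2, \tag{A8}$$

where the distance is Euclidean.

Take an orthonormal basis of $V$, and let $\ell_B$ be the sum of $|v_B|^2$ over its members $v$. Then $\sum_B\ell_B\le m^2$, and $|v_B|^2\le\ell_B|v|^2$ for all $v\in V$. Call a block *heavy* if $\ell_B>m^{-3}$, and *light* otherwise. The heavy blocks contain at most $m^6$ indices in total. Define

$$\|z\|^2=\operatorname{dist}(z,V)^2+\frac{|z|^2}m+\sum_{B\text{ heavy}}|z_B|^2. \tag{A9}$$

Suppose that $F(z)\le2$. Then $\Phi_i\le2\exp(3)$ for all $i$, and $\sum_k|z_k|^3\le m^{-4}$. In particular, $\max_k|z_k|\le1$. The first term in (A9) is at most $C$ by (A5) and (A8). The second is at most $C$ by (A4). By Hölder's inequality, the third is at most $(m^6)^{1/3}(m^{-4})^{2/3}\le1$. This proves (iii).

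**Step 5: property (iv).** Write $h=v+\bar h$ with $v\in V$ and $\bar h\in V^\perp$. Then

$$\sum_{B\text{ heavy}}|h_B|^3\le\|h\|^3,\qquad
\sum_B|\bar h_B|^3\le|\bar h|^3\le\|h\|^3,\qquad
\sum_{B\text{ light}}|v_B|^3\le m^{-3/2}|v|^3\le\|h\|^3.$$

Together with (A9), these give

$$\sum_B|h_B|^3\le C\|h\|^3,\qquad|h|^3\le m^{3/2}\|h\|^3. \tag{A10}$$

We now apply Lemma 4.2 in the maximum norm. At $p=w/S(w)\in[0,1]^{m+1}$, put $\xi_i=(1+m(p_i-1))_+$. Then $\sum\xi_i^4\ge\sum\xi_i^5=1$, and $p_i\ge1/2$ whenever $\xi_i>0$. Hence $\rho\ge\frac52m\sum\xi_i^4$, while $\Gamma^{(j)}(p)$ has norm at most $Cm^j\sum\xi_i^{5-j}$. Hölder's inequality gives

$$\sum\xi_i^{5-j}\le(m+1)^{(j-1)/4}\sum\xi_i^4,\qquad j=1,2,3.$$

The lemma thus applies with $\nu=m^{5/4}$.

By (A7), $\max_i|w_i'|\le C\sqrt S\,|h|$ and $\max_i|w_i''|\le C|h|^2$. Since $S\ge1$, the chain rule, (A7) and (A10) yield

$$|(S(w))'''|\le C\Big(\max_i|w_i'''|+\nu^2|h|^3\Big)\le Cm^4\|h\|^3.$$

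By polarization, the Hessian of $S(w(\cdot))$ is $Cm^4$-Lipschitz continuous in the norm (A9).

Finally, between points $z$ and $\tilde z$, the second derivative along $h$ of the last term in (A3) changes by at most

$$Cm^4\sum_k|z_k-\tilde z_k|\,|h_k|^2\le Cm^4\|z-\tilde z\|\,\|h\|^2,$$

by Hölder's inequality and (A10). This proves (iv). ■
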